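# The value of adaptivity in robust combinatorial optimization with cost uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial optimization problems with non-negative uncertain costs whose solution is built in stages, the cost of an item being observed just after the item has been irrevocably selected. We determine how much an optimal policy can gain over a static solution. With $T$ stages and the budgeted uncertainty polytope, or any single separable convex budget, the ratio between the two optimal costs is at most $1/(1-(1-1/T)^T)<e/(e-1)$ for every feasibility set, and this bound is attained. For the budgeted polytope, $n+1$ deterministic problems therefore approximate the multistage problem within this factor. Any better factor is $\mathcal{NP}$-hard for the elementary shortest path problem. With unlimited stages, the worst ratio is $(1+o(1))\ln s$ for $s$ linear budgets, and $1/(1-(1+1/\Gamma)^{-\Gamma})$ for $\Gamma$ all-or-nothing deviations. The latter is also the worst-case error of a dynamic programming recursion that has been proposed as an exact method for the static problem.

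We then show that the constant $e/(e-1)$ also governs the Value-at-Risk. For independent costs whose tails are log-concave up to a fixed factor, the worst ratio tends to $e/(e-1)$ as the risk level $\epsilon$ tends to zero. For exactly log-concave tails, it is at most $3+10/\ln(1/\epsilon)$ at every risk level.

*Keywords:* Combinatorial optimization; Robust optimization; Budgeted uncertainty; Adaptivity gap; Value-at-Risk; Dynamic programming.

## 1. Introduction

Consider $n$ items, a non-empty set $X\subseteq\{0,1\}^n$ of feasible selections, and the deterministic problem

$$CO\quad\equiv\quad\min_{x\in X}c^Tx .$$

There are two standard ways to protect a solution against uncertainty in $c\ge0$. When $c$ is random, one minimizes $\mathrm{VaR}_\epsilon(c^Tx)$, where $\mathrm{VaR}_\epsilon(Y)=\inf\{y: P(Y\le y)\ge1-\epsilon\}$. When $c$ is only known to lie in a set $\mathbf U$, one computes

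$$z(\mathbf U)=\min_{x\in X}\max_{c\in\mathbf U}c^Tx. \tag{1}$$

The most common choice is the budgeted polytope, defined for $\bar c,\hat c\ge0$ by

$$\mathbf U^\Gamma=\Big\{c:\ c_i=\bar c_i+\delta_i\hat c_i,\ 0\le\delta_i\le1,\ \sum_i\delta_i\le\Gamma\Big\}.$$

Bertsimas and Sim (2003, 2004) show that (1) then reduces to $n+1$ problems $CO$, and that a suitable $\Gamma$ yields a bound on the Value-at-Risk. Poss (2013) tightens this bound by letting the budget depend on the cardinality of $x$. He also proposes to solve the robust problems by dynamic programming, with the budget added to the state.

These models are static: all of $x$ is fixed before any cost is known. Many solutions, however, are executed piece by piece. A driver who has crossed a road knows how long it took, and may change the rest of the route. We model this by a *policy with $T$ stages*. It selects disjoint, possibly empty, sets of items $I_1,\dots,I_T$ whose union must be feasible, and $I_t$ may depend on the costs of the items in $I_1\cup\dots\cup I_{t-1}$. Writing $x^\pi(c)$ for the solution that policy $\pi$ produces under $c$, the multistage problem is

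$$z_T(\mathbf U)=\inf_\pi\,\sup_{c\in\mathbf U}\,c^Tx^\pi(c). \tag{2}$$

We have $z=z_1\ge z_2\ge\cdots$, and we put $z_\infty=\inf_Tz_T$. The same policies can be used to minimize the Value-at-Risk. The question we address is how much of the cost of a static solution is due to its lack of adaptivity.

The closest earlier work is that of Goerigk et al. (2022), who introduce (2) for two stages with stage-dependent costs. For the budgeted polytope, they obtain polynomial algorithms for selection problems and series-parallel shortest paths, and an $O(\log n)$-approximation for spanning trees. They prove hardness for all-or-nothing deviations and measure the gain over static solutions experimentally. Mannor et al. (2012) study static and adaptive budgets in Markov decision processes, and solve the adaptive model by backward induction.

For random costs, Li and Yuan (2013) approximate static threshold probabilities with additive error, and Flajolet et al. (2018) compute risk-averse routing policies. The comparison of static and adaptive solutions is a classical theme in other models, see Dean et al. (2008) and Bertsimas and Goyal (2010). We are not aware of an earlier constant bound on $z/z_T$ for general $X$, nor of its analogue for the Value-at-Risk.

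### 1.1. Contributions and structure of the paper

We determine the worst ratio between the static and adaptive optima in the four settings of Table 1. Throughout,

$$\rho_T=\frac1{1-(1-1/T)^T},$$

so that $\rho_2=4/3$ and $\rho_T$ increases to $e/(e-1)\approx1.582$.

Table 1: Worst ratio between the static and adaptive optima.

| Uncertainty | Stages | Worst ratio | Result |
|---|---|---|---|
| One separable convex budget | $T$ | $\rho_T$ | Theorem 1 |
| $s$ linear budgets, $s\to\infty$ | unlimited | $(1+o(1))\ln s$ | Theorem 2 |
| $\Gamma$ all-or-nothing deviations | unlimited | $1/(1-(1+1/\Gamma)^{-\Gamma})$ | Theorem 4 |
| $\mathrm{VaR}_\epsilon$, independent regular costs, $\epsilon\to0$ | unlimited | $e/(e-1)+o(1)$ | Theorem 5 |

The upper bounds hold for every $X$ and let the policy select items in any order. The lower bounds use shortest paths in acyclic graphs, traversed from origin to destination.

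Section 2 treats continuous budgets. Section 3 derives a multistage counterpart of the Bertsimas–Sim algorithm and shows that its factor $\rho_T$ is optimal unless $\mathcal P=\mathcal{NP}$. In the continuous model of Goerigk et al. (2022), this gives the factor $4/3$ for every polynomially solvable $CO$, including spanning trees. Section 4 shows that the recursion of Poss (2013) computes an adaptive value, and finds its largest possible distance from the static one. Section 5 treats the Value-at-Risk, with the main proof in the appendix. Section 6 concludes.

In the robust proofs, we view the *adversary* as an online algorithm that spends its budget at a rising price. Such rules come from one-way trading (El-Yaniv et al., 2001), $k$-search (Lorenz et al., 2009) and online packing (Buchbinder and Naor, 2009). The quantity $(1-1/T)^T$ is known from a prophet inequality of Hill and Kertz (1983) and from regret in one-way trading (Wang et al., 2016). The quantity $(1+1/\Gamma)^{-\Gamma}$ is known from online $b$-matching (Kalyanasundaram and Pruhs, 2000). For the Value-at-Risk, we combine rising prices with a truncated version of Cramér's exponential change of measure.

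## 2. Main properties

### 2.1. Cost reduction under one budget

Let $\varphi_i:[0,1]\to\mathbb R_+$ be continuous convex functions with $\varphi_i(0)=0$, and define

$$\mathbf U^\varphi=\Big\{c:\ c_i=\bar c_i+\delta_i\hat c_i,\ 0\le\delta_i\le1,\ \sum_i\varphi_i(\delta_i)\le1\Big\}.$$

The choice $\varphi_i(\delta)=\delta/\Gamma$ gives $\mathbf U^\Gamma$. Quadratic functions give the intersection of a box and an axis-parallel ellipsoid.

**Theorem 1.** *For every $X$, every set $\mathbf U^\varphi$ and every $T\ge2$,*

$$z(\mathbf U^\varphi)\le\rho_T\,z_T(\mathbf U^\varphi).$$

*For every $T\ge2$ and every integer $\Gamma\ge1$, equality holds for a shortest path problem in an acyclic graph with uncertainty set $\mathbf U^\Gamma$ and $z=1$.*

*Proof.* The case $z=0$ is trivial, so we scale the costs to have $z=1$. For a set of items $I$ and $b,\theta\ge0$, define

$$G_I(b)=\max\Big\{\sum_{i\in I}(\bar c_i+\delta_i\hat c_i):\ \delta\in[0,1]^I,\ \sum_{i\in I}\varphi_i(\delta_i)\le b\Big\},\qquad W_I(\theta)=\sup_{b\ge0}\,\{G_I(b)-\theta b\}.$$

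The function $G_I$ is non-negative, concave and continuous, and $W_I$ is non-increasing. If $I_1,\dots,I_T$ partition a feasible solution $x$, weak duality gives

$$1\le\max_{c\in\mathbf U^\varphi}c^Tx\le\theta+\sum_{t=1}^TW_{I_t}(\theta)\qquad\text{for all }\theta\ge0. \tag{3}$$

Fix a policy. We build a scenario stage by stage while maintaining a price, which starts at $\theta_0=(1-1/T)^T$. When the policy selects $I_t$, choose

$$b_t\in\operatorname*{argmax}_{0\le b\le1-\theta_{t-1}}\{G_{I_t}(b)+\theta_{t-1}\ln(1-b)\},\qquad\theta_t=\frac{\theta_{t-1}}{1-b_t}\in[\theta_{t-1},1].$$

The items of $I_t$ receive deviations that attain $G_{I_t}(b_t)$. Items that are never selected receive $\delta_i=0$. By the inequality of arithmetic and geometric means,

$$1-\frac1T\sum_tb_t\ \ge\ \Big(\prod_t(1-b_t)\Big)^{1/T}=\Big(\frac{\theta_0}{\theta_T}\Big)^{1/T}\ \ge\ 1-\frac1T .$$

Hence $\sum_tb_t\le1$, and the scenario belongs to $\mathbf U^\varphi$.

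The derivative of $\theta_{t-1}\ln(1-b)$ at $b_t$ is $-\theta_t$. Since $G_{I_t}$ is concave, $b_t$ therefore also maximizes $G_{I_t}(b)-\theta_tb$ over $[0,1-\theta_{t-1}]$. Comparing with $b=0$ yields

$$G_{I_t}(b_t)\ge\theta_tb_t=\theta_t-\theta_{t-1}.$$

If $\theta_T=1$, summing these inequalities shows that the policy pays at least $1-\theta_0$.

If $\theta_T<1$, then $b_t<1-\theta_{t-1}$ for every $t$. By concavity, $b_t$ then maximizes $G_{I_t}(b)-\theta_tb$ over all $b\ge0$. The policy pays

$$\sum_t\big(W_{I_t}(\theta_t)+\theta_t-\theta_{t-1}\big)\ \ge\ \sum_tW_{I_t}(\theta_T)+\theta_T-\theta_0\ \ge\ 1-\theta_0,$$

where the last step is (3). In both cases it pays at least $1/\rho_T$. Tightness is shown in Example 1. □

From now on, we label an arc by its pair $(\bar c,\hat c)$.

**Example 1.** Let $\Gamma=1$ and $r_t=(1-1/T)^{T-t}$ for $t=0,\dots,T$. Join the origin $o$ to the destination $d$ by a chain of $T$ *probe* arcs, the $t$-th being labeled $(0,r_t)$. For $t<T$, add an *exit* arc labeled $(1-r_t,0)$ from the head of probe $t$ to $d$. Every path has worst-case cost $1$, so $z=1$.

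Let $\Delta_t=\delta_1+\dots+\delta_t$ be the budget spent on the first $t$ probes. Consider the policy that takes one arc per stage and exits after probe $t<T$ as soon as $\Delta_t\le t/T$. If $t$ is the last probe it takes, then $\Delta_j>j/T$ for $j<t$, and $\Delta_t\le t/T$. The latter also holds for $t=T$. Hence

$$\sum_{j\le t}r_j\delta_j=r_t\Delta_t-\sum_{j<t}(r_{j+1}-r_j)\Delta_j\ \le\ \sum_{j\le t}\frac{r_j}T=r_t-r_0, \tag{4}$$

because $r_j/T=r_j-r_{j-1}$. The total cost is at most $1-r_0=1/\rho_T$. For an integer $\Gamma>1$, replace probe $t$ by $\Gamma$ consecutive arcs labeled $(0,r_t/\Gamma)$, taken in one stage, and let $\delta_t$ be their average deviation.

Adaptivity thus saves at most 25% of the static cost with two stages, and less than 37% with any number of stages. It is essential that costs are observed after selection. With $k$ parallel arcs labeled $(0,1)$ and $\Gamma=1$, we have $z=1$, while a decision maker who sees the costs first pays at most $1/k$.

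Theorem 1 also applies to the variable budgets of Poss (2013). Let $\gamma\ge0$ be a non-decreasing function of the cardinality $\|x\|$, and let $CO^\gamma$ be the static problem in which $x$ faces the budget $\gamma(\|x\|)$. In the multistage version, the decision maker first announces a bound $k$. She must then end with $\|x\|\le k$, and she faces the budget $\gamma(k)$.

**Corollary 1.** *The optimal cost of $CO^\gamma$ is at most $\rho_T$ times that of its $T$-stage version with an announced cardinality bound.*

*Proof.* By Poss (2013, Theorem 4), the optimal cost of $CO^\gamma$ is the minimum over $k$ of $z(\mathbf U^{\gamma(k)})$, computed on $\{x\in X:\|x\|\le k\}$. Apply Theorem 1 for each $k$ for which this set is non-empty. The case $\gamma(k)=0$ is trivial. □

### 2.2. Several budgets

For a non-negative $s\times n$ matrix $A$ with columns $A_i$, let $\mathbf U^A$ be obtained by replacing the budget constraint with $A\delta\le\mathbf 1$. The value of adaptivity now grows with $s$, but its bound still does not depend on $n$ or $X$.

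**Theorem 2.** *For every $X$, every such matrix $A$ and every $\sigma\ge1$,*

$$z(\mathbf U^A)\le\sigma\Big(1+\frac s{e^\sigma-1}\Big)z_\infty(\mathbf U^A).$$

*The worst ratio $z/z_\infty$ over all instances with $s$ budgets is $(1+o(1))\ln s$ as $s\to\infty$.*

*Proof.* Suppose $z>0$. Put $p=z/(s-1+e^\sigma)$ and

$$\Phi(u)=\frac p\sigma\sum_{j=1}^s(e^{\sigma u_j}-1).$$

Fix a policy and process its items one at a time, keeping track of the budget usage $u$, initially $0$. For item $i$, let $\delta^*$ maximize $\hat c_i\delta-\Phi(u+\delta A_i)$ over $[0,1]$. If $u+\delta^*A_i\le\mathbf1$, set $\delta_i=\delta^*$. Otherwise, take the largest feasible $\delta_i$, give no deviation to later items, and say that the run is *blocked*.

The maximized function is concave, hence non-decreasing on $[0,\delta^*]$. In both cases, $\hat c_i\delta_i$ is thus at least the increase $\Delta_i\Phi$ of $\Phi$. The total cost $C$ and the final usage $u$ therefore satisfy $C\ge\Phi(u)$. In a blocked run some $u_j$ equals $1$, so $C\ge p(e^\sigma-1)/\sigma$.

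Suppose that the run is not blocked. Let $g^i$ be the gradient of $\Phi$ just after item $i$, and let $g\ge g^i$ be the final gradient. For every $\delta_i'\in[0,1]$, the optimality of $\delta_i$ and the convexity of $\Phi$ give

$$\hat c_i\delta'_i\ \le\ \hat c_i\delta_i+\langle g^i,A_i\rangle(\delta_i'-\delta_i)\ \le\ \hat c_i\delta_i+\langle g,A_i\rangle\delta_i'-\Delta_i\Phi .$$

We sum over the selected items, with $\delta'$ a worst scenario for the final solution, and obtain

$$z\le C+\sum_jg_j-\Phi(u)=C+sp+(\sigma-1)\Phi(u)\le\sigma C+sp .$$

Again $C\ge p(e^\sigma-1)/\sigma$, which proves the inequality. For $s\ge3$, the choice $e^\sigma=1+s\ln s$ gives the factor $(1+o(1))\ln s$.

For the lower bound, let $K=\lceil s/\ln s\rceil$ and $H_K=\sum_{k\le K}1/k$. A path consists of rounds. A round follows arcs labeled $(0,1),(0,2),\dots,(0,K)$ in this order and may end after any arc $(0,k)$, in which case its *score* is $k$. The path ends after the first round that brings the total score to at least $s$, so there are at most $s$ rounds. These are the paths of an acyclic graph whose nodes record the round, the total score and the position in the round. All arcs of round $j$ share a budget of $1$. The worst-case cost of a path is its total score, so $z\ge s$.

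Let $y_k$ be the cost of the first $k$ arcs of a round. Some $k\le K$ satisfies $y_k\le k/H_K$, since otherwise

$$\sum_{k\le K}\delta_k=\sum_{k<K}\frac{y_k}{k(k+1)}+\frac{y_K}K>1 .$$

The policy that ends each round at the first such $k$ pays at most $(s+K)/H_K$. Hence $z/z_\infty\ge sH_K/(s+K)=(1-o(1))\ln s$. □

## 3. Sequence of deterministic problems

Theorem 1 turns the Bertsimas–Sim algorithm into an algorithm for the multistage problem. We can also allow *stage-dependent costs*, where item $i$ has data $(\bar c_{it},\hat c_{it})\ge0$ if it is selected in stage $t$ and all stages share one budget. For $T=2$, this is the continuous model of Goerigk et al. (2022).

**Corollary 2.** *For the set $\mathbf U^\Gamma$, a $\rho_T$-approximate policy with $T$ stages is obtained by solving $n+1$ problems $CO$, or $nT+1$ problems if the costs are stage-dependent. If these problems are solved within a factor $\alpha$, the policy is $\alpha\rho_T$-approximate.*

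*Proof.* Linear programming duality gives the identity of Bertsimas and Sim (2003),

$$\max_{c\in\mathbf U^\Gamma}c^Tx=\min_{\theta\in\{0,\hat c_1,\dots,\hat c_n\}}\Big\{\Gamma\theta+\sum_i\big(\bar c_i+(\hat c_i-\theta)^+\big)x_i\Big\}.$$

Solving one problem $CO$ for each $\theta$ within a factor $\alpha$ yields a static solution of worst-case cost at most $\alpha z\le\alpha\rho_Tz_T$.

For stage-dependent costs, create a copy $(i,t)$ of each item for each stage, and require a solution to use exactly one copy of each of its items. The adversary of Theorem 1 applies to this instance, in particular against policies that may select $(i,t)$ only in stage $t$. Every static solution is such a policy. For each of the $nT+1$ values of $\theta$, the deterministic problem is $CO$ with costs $\min_t\{\bar c_{it}+(\hat c_{it}-\theta)^+\}$. □

This policy ignores all its observations. The next result shows that, in general, no efficient policy has a better guarantee.

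**Theorem 3.** *Let $X$ be the set of elementary $o$–$d$ paths of a directed graph, and consider $\mathbf U^\Gamma$ with $\Gamma=1$. For each fixed $T\ge2$, it is $\mathcal{NP}$-hard to distinguish instances with $z_T\le1/\rho_T$ from instances with $z=z_\infty=1$. Unless $\mathcal P=\mathcal{NP}$, no policy whose decisions are computed in polynomial time guarantees a factor below $\rho_T$ for $T$ stages, or a constant factor below $e/(e-1)$ for unlimited stages.*

*Proof.* Let $\mathcal H$ be a directed graph with distinct nodes $u_1,v_1,u_2,v_2$. It is $\mathcal{NP}$-complete to decide whether $\mathcal H$ has node-disjoint paths from $u_1$ to $v_1$ and from $u_2$ to $v_2$ (Fortune et al., 1980). We may assume that $v_1$ is reachable from $u_1$.

Take copies $\mathcal H^1,\dots,\mathcal H^{T-1}$ with all arcs labeled $(0,0)$, and new nodes $q_1,\dots,q_{T-1},d$. Set $o=u_1^1$. With $r_t$ as in Example 1, add the following arcs:

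- for $t<T$, a probe $(v_1^t,q_t)$ labeled $(0,r_t)$, an exit $(q_t,d)$ labeled $(1-r_t,0)$, and an arc $(q_t,u_2^t)$ labeled $(0,0)$;
- for $t<T-1$, an arc $(v_2^t,u_1^{t+1})$ labeled $(0,0)$;
- a last probe $(v_2^{T-1},d)$ labeled $(0,r_T)$.

If the disjoint paths exist, this graph contains the graph of Example 1, with paths of cost zero inserted before the probes. Hence $z_T\le1/\rho_T$.

Suppose that they do not exist. An elementary path that uses probe $t<T$ has crossed $\mathcal H^t$ from $u_1^t$ to $v_1^t$. It cannot also cross it from $u_2^t$ to $v_2^t$, so it must take exit $t$. Every elementary $o$–$d$ path therefore has exactly one probe, say $t$, and has nominal cost $1-r_t$. In particular, $z=1$.

Given a policy, run it on the nominal scenario until it selects a probe, and then put the whole budget on that probe. The policy pays $1$. Hence $z_\infty=1$.

This last simulation can be run on any instance of the reduction. A policy with a factor below $\rho_T$ pays less than $1$ in it exactly when the disjoint paths exist. This proves the statement on $T$-stage policies. For unlimited stages, choose $T$ such that $\rho_T$ exceeds the claimed factor. □

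## 4. Dynamic programming

Let $X$ be the set of $o$–$d$ paths of an acyclic graph, and let $\Gamma\ge1$ be an integer. Up to the orientation of the arcs, equation (26) of Poss (2013) sets $F(d,k)=0$ and

$$F(u,k)=\min_{i=(u,u')}\max\big\{\bar c_i+F(u',k),\ \ \bar c_i+\hat c_i+F(u',k-1)\big\}, \tag{5}$$

where the second term is omitted for $k=0$. The proof of Theorem 6 in that preprint asserts that $F(o,\Gamma)=z(\mathbf U^\Gamma)$. This identity can fail.

**Example 2.** Let $\Gamma=1$, and let an arc labeled $(0,1)$ be followed by two parallel arcs labeled $(1,0)$ and $(0,2)$. Both paths have worst-case cost $2$, whereas $F(o,1)=\max\{0+1,\,1+0\}=1$.

The reason is that the two terms in (5) may be attained by different paths. By backward induction, $F(o,\Gamma)$ is the optimal worst-case cost of a traveler who observes each arc after crossing it, as in the adaptive model of Mannor et al. (2012). The relevant uncertainty set is the subset $\mathbf U^\Gamma_{01}$ of $\mathbf U^\Gamma$ given by $\delta\in\{0,1\}^n$. These two sets have the same static value $z$, but their adaptive values can differ.

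**Theorem 4.** *For every $X$ and every integer $\Gamma\ge1$,*

$$z_\infty(\mathbf U^\Gamma_{01})\ge\big(1-(1+1/\Gamma)^{-\Gamma}\big)\,z(\mathbf U^\Gamma).$$

*For paths in acyclic graphs, $z_\infty(\mathbf U_{01}^\Gamma)\le F(o,\Gamma)\le z(\mathbf U^\Gamma)$. For every $\Gamma$, there is such an instance with $z=1$ and $F(o,\Gamma)=1-(1+1/\Gamma)^{-\Gamma}$.*

*Proof.* The second statement follows from the interpretation of (5). For the first, scale to $z=1$ and define

$$\theta_k=\frac1\Gamma\Big(1+\frac1\Gamma\Big)^{k-1-\Gamma},\qquad k=1,\dots,\Gamma+1 .$$

Then $\Gamma\theta_{\Gamma+1}=1$ and $\sum_{j\le k}\theta_j=\Gamma(\theta_{k+1}-\theta_1)$. We show that every policy can be made to pay $C\ge1-\Gamma\theta_1$.

Process the selected items one at a time. When $k<\Gamma$ deviations have been used, let item $i$ deviate if and only if $\hat c_i\ge\theta_{k+1}$. If all $\Gamma$ deviations are used, then $C\ge\sum_{j\le\Gamma}\theta_j=1-\Gamma\theta_1$.

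Otherwise, let $i_1,\dots,i_k$ be the deviating items, with $k<\Gamma$. All other items of the final solution $x$ have $\hat c_i<\theta_{k+1}$. Weak duality gives

$$1\le\bar c^Tx+\Gamma\theta_{k+1}+\sum_{j\le k}(\hat c_{i_j}-\theta_{k+1})^+\le\bar c^Tx+\Gamma\theta_{k+1}+\sum_{j\le k}(\hat c_{i_j}-\theta_j)=C+\Gamma\theta_1 .$$

For tightness, put $\Gamma$ blocks in series, block $k$ being a chain of $\Gamma$ arcs labeled $(0,\theta_k)$. After block $k$, add an exit to $d$ labeled $(1-\Gamma\theta_k,0)$. After the last block, also add an arc to $d$ labeled $(0,1)$. Paths that end with an exit have worst-case cost $1$, and the remaining path has worst-case cost at least $1$. Thus $z=1$.

Let the traveler exit after the first block $k$ by which fewer than $k$ deviations have occurred. In that case exactly $k-1$ have occurred, and the $j$-th occurred no later than block $j$. The cost is at most

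$$\sum_{j<k}\theta_j+1-\Gamma\theta_k=1-\Gamma\theta_1 .$$

If there is no such block, the budget is exhausted and the arc labeled $(0,1)$ is free. The cost is then at most $\sum_{j\le\Gamma}\theta_j=1-\Gamma\theta_1$. □

Recursion (5) is therefore always within a factor $2$ of the static optimum, and its worst-case factor tends to $e/(e-1)$ as $\Gamma$ grows.

## 5. Value-at-Risk

We now let the costs $c_i$ be independent non-negative random variables, and compare

$$V_{\rm st}=\min_{x\in X}\mathrm{VaR}_\epsilon(c^Tx)\qquad\text{and}\qquad V_{\rm ad}=\inf_\pi\mathrm{VaR}_\epsilon\big(c^Tx^\pi(c)\big).$$

The infimum is over measurable policies with any number of stages, and both values use the same $\epsilon\in(0,1)$. Some assumption on the distributions is needed.

**Example 3.** Let $\epsilon\le1/2$. Take a chain of $k$ arcs, each costing $0$ or $1$ with equal probability, followed by a free arc to $d$. After each of the $k$ arcs, add an exit that costs $k$ with probability $\epsilon/(1-2^{-k})>\epsilon$ and $0$ otherwise. Every path through an exit has Value-at-Risk at least $k$, so $V_{\rm st}\ge(k-1)/2$. The policy that exits after the first non-zero cost pays more than $1$ with probability at most $\epsilon$. Hence $V_{\rm ad}\le1$.

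For $\kappa\ge1$, we call a non-negative random variable $Y$ *$\kappa$-regular* if there is a non-increasing log-concave function $S:\mathbb R\to[0,1]$ such that

$$P(Y\ge y)\le S(y)\le\kappa P(Y\ge y)\qquad\text{for all }y .$$

The case $\kappa=1$ is that of log-concave tails, also known as increasing failure rate. It includes constants and all log-concave densities on $\mathbb R_+$, such as uniform, exponential and truncated normal ones. A bounded variable that equals its maximum with probability at least $1/\kappa$ is also $\kappa$-regular: let $S$ equal $1$ up to that maximum and $0$ beyond. In Example 3, one can take $\kappa=1/\epsilon$.

Put $L=\ln(1/\epsilon)$ and $w_Y(\theta)=\theta\ln E\,e^{Y/\theta}\in[0,\infty]$. By Jensen's inequality, $w_Y$ is non-increasing in $\theta>0$. Define

$$Z=\inf_{\theta>0}\Big\{\theta L+\min_{x\in X}\sum_iw_{c_i}(\theta)\,x_i\Big\}. \tag{6}$$

This is the Bernstein, or entropic, approximation of the static problem (Nemirovski and Shapiro, 2006; Ahmadi-Javid, 2012). For each $\theta$, its inner problem is an instance of $CO$. Markov's inequality gives $\mathrm{VaR}_\epsilon(c^Tx)\le\theta L+\sum_iw_{c_i}(\theta)x_i$, so

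$$V_{\rm ad}\le V_{\rm st}\le Z .$$

Regular variables have exponentially decreasing tails, so $Z$ is finite for them. The next result shows that this upper bound for static solutions also yields a lower bound for all policies.

**Theorem 5.** *Let $X$ be arbitrary, and let the costs be independent, non-negative and $\kappa$-regular.*

*(a) For every integer $m\ge1$,*

$$V_{\rm ad}\ge\Big(1-\frac1e-\frac2m-\frac{2+m\ln(22\kappa m)}L\Big)Z .$$

*(b) If $\kappa=1$, then $Z\le(3+10/L)\,V_{\rm ad}$ for every $\epsilon\in(0,1)$.*

*(c) For every fixed $\kappa$, the supremum of $V_{\rm st}/V_{\rm ad}$ over all instances with $V_{\rm st}>0$ tends to $e/(e-1)$ as $\epsilon\to0$.*

*Proof.* Parts (a) and (b) are proved in the appendix. For large $L$, the choice $m=\lceil\sqrt{L/\ln(\kappa L)}\,\rceil$ in (a) gives

$$V_{\rm ad}\ge\Big(1-\frac1e-O\Big(\sqrt{\ln(\kappa L)/L}\Big)\Big)Z,$$

uniformly in $n$ and $X$. This proves the upper bound in (c).

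For the lower bound, fix $T$ and take the graph of Example 1. Probe $t$ costs $r_tE_t$, where the $E_t$ are independent exponential variables of mean $1$, and exit $t$ costs $(1-r_t)L$. These costs are $1$-regular. The path whose last probe is $t$ costs at least $r_tE_t+(1-r_t)L$, so $V_{\rm st}\ge L$.

Let $R=\mathrm{VaR}_\epsilon(E_1+\dots+E_T)\ge L$. Since $\epsilon=e^{-R}\sum_{j<T}R^j/j!$, we have $R/L\to1$ as $\epsilon\to0$. Run the policy of Example 1 with $\delta_t=E_t/R$. With probability $1-\epsilon$ we have $\sum_t\delta_t\le1$, and (4) then bounds the cost by

$$R(r_t-r_0)+(1-r_t)L\le R/\rho_T .$$

Hence $V_{\rm st}/V_{\rm ad}\ge\rho_TL/R$. Let $\epsilon\to0$ and then $T\to\infty$. □

The convergence in (a) is slow, and (a) gives no information at levels such as $\epsilon=0.01$. Part (b) covers these levels when $\kappa=1$.

Theorem 5 extends to the ambiguous model that motivates budgeted uncertainty. There $c_i=\bar c_i+\xi_i\hat c_i$, and the $\xi_i$ are only known to be independent and symmetrically distributed in $[-1,1]$. Solutions and policies are evaluated by their largest Value-at-Risk over all such distributions.

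**Corollary 3.** *In the ambiguous model with $0\le\hat c\le\bar c$, the static optimum is at most $e/(e-1)+o(1)$ times the adaptive optimum as $\epsilon\to0$, uniformly over all instances.*

*Proof.* Compute $Z$ for uniform random signs $\xi_i$. Every admissible distribution satisfies $E\,e^{y\xi_i}\le\cosh y$, so the static optimum is at most $Z$. The adaptive optimum is at least the value $V_{\rm ad}$ for uniform signs. These costs are non-negative and $2$-regular, so Theorem 5(a) applies. □

## 6. Conclusion

When costs are non-negative and observed after selection, a static solution is within a factor $e/(e-1)$ of every policy under one separable convex budget. For the budgeted polytope, this factor is both the exact worst-case value of adaptivity and, unless $\mathcal P=\mathcal{NP}$, the best guarantee that holds for all polynomially solvable deterministic problems. The same factor is the exact limit for the Value-at-Risk of independent regular costs as the risk level vanishes. We have not determined the worst ratio at a fixed risk level. In particular, we do not know whether it is at most $e/(e-1)$ for every $\epsilon$ when the tails are log-concave.

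## Appendix A. Proof of Theorem 5(a) and (b)

The role of the budget is played by $L$, which is spent as a log-likelihood ratio during $m$ phases with rising prices. A single item could use much more than the share of one phase. We therefore let a phase end partway through an item and pass the remainder of that item to the next phase.

### A.1. Splitting one cost

Let $Y$ be $\kappa$-regular, and let $\theta,\ell>0$. The function $a\mapsto E\,e^{-(a-Y)^+/\theta}$ is continuous, tends to $0$ as $a\to\infty$, and is strictly decreasing wherever it is below $1$. Since $Y\ge0$, it is at least $e^{-\ell}$ at $a=\theta\ell$. Hence it equals $e^{-\ell}$ at a unique $a\ge\theta\ell$. Put

$$v=a-\theta\ell\ge0,\qquad h=e^\ell P(Y\ge a)\in[0,1].$$

The definition of $a$ then reads

$$E\,e^{(\min(Y,a)-v)/\theta}=1. \tag{A.1}$$

If $h>0$, let the *remainder* $Y'$ have the distribution of $Y-a$ given $Y\ge a$.

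**Lemma 1.** *(i) If $h>0$, then $Y'$ is $\kappa$-regular and $w_Y(\lambda)\le v+w_{Y'}(\lambda)$ for all $\lambda\ge\theta$.*

*(ii) If $0<\eta\le1$ and $h\le\eta/(4\kappa)$, then $w_Y(\lambda)\le v+4\kappa\theta h/\eta$ for all $\lambda\ge(1+\eta)\theta$.*

*Proof.* If $h=0$, then $w_Y(\lambda)\le w_Y(\theta)=v$ for $\lambda\ge\theta$. We may thus assume $h>0$.

(i) Let $S$ be the function in the definition of regularity for $Y$. The function $y\mapsto\min\{1,S(a+y)/P(Y\ge a)\}$ shows that $Y'$ is $\kappa$-regular. For $\lambda\ge\theta$,

$$\begin{aligned}E\,e^{Y/\lambda}&=E\,e^{\min(Y,a)/\lambda}+P(Y\ge a)\,e^{a/\lambda}\big(E\,e^{Y'/\lambda}-1\big)\\&\le e^{v/\lambda}\Big(1+h\big(E\,e^{Y'/\lambda}-1\big)\Big).\end{aligned} \tag{A.2}$$

For the first term, we used (A.1) and Jensen's inequality. For the second, we used $P(Y\ge a)e^{a/\lambda}=he^{v/\lambda}e^{-\ell(1-\theta/\lambda)}$. Since $h\le1$, (i) follows.

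(ii) If $S$ vanishes on $(a,\infty)$, then $Y'=0$ and (i) suffices. Otherwise $a$ is interior to $\{S>0\}$, and $\ln S$ has a supergradient $-\sigma$ at $a$. Therefore

$$P(Y\ge y)\le\kappa P(Y\ge a)\,e^{-\sigma(y-a)}\qquad\text{for all }y. \tag{A.3}$$

If $\sigma\theta<1$, this gives

$$e^{-\ell}=\frac1\theta\int_{-\infty}^ae^{(y-a)/\theta}P(Y\ge y)\,dy\le\frac{\kappa he^{-\ell}}{1-\sigma\theta}.$$

In all cases, then, $\sigma\theta\ge1-\kappa h\ge1-\eta/4$. For $\lambda=(1+\eta)\theta$, we get $\sigma\lambda-1\ge\eta/2$. Using (A.3) again,

$$E\,e^{Y'/\lambda}-1=\frac1\lambda\int_0^\infty e^{y/\lambda}P(Y'\ge y)\,dy\le\frac\kappa{\sigma\lambda-1}\le\frac{2\kappa}\eta .$$

By (A.2), $w_Y(\lambda)\le v+2\kappa\lambda h/\eta\le v+4\kappa\theta h/\eta$. Larger values of $\lambda$ follow by monotonicity. □

### A.2. One phase

By a *tree* we mean a finite rooted tree with independent $\kappa$-regular arc costs. A policy on a tree walks from the root to a leaf and observes the cost of each arc after choosing it. For a tree $\mathcal T$, let $f_{\mathcal T}(\lambda)$ be the minimum, over root-to-leaf paths, of the sum of the weights $w(\lambda)$ of the arcs.

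Our problem has this form. Take as nodes the sequences of distinct items that can be completed to a solution. Give the arc that appends item $i$ the distribution of $c_i$, and attach a leaf by a free arc to each sequence that is itself a solution. By independence, every policy for $X$ yields a policy on this tree with the same cost distribution. By (6), this tree satisfies

$$f_{\mathcal T}(\lambda)\ge Z-\lambda L\qquad\text{for all }\lambda>0. \tag{A.4}$$

**Lemma 2.** *Let $\theta>0$, $D\ge1$ and $0<\eta\le1$, and let $C$ be the cost of a policy on a tree $\mathcal T$. There are disjoint events $\mathsf A$ and $\mathsf B$ with*

$$P(\mathsf A\cup\mathsf B)>\frac{\eta}{8\kappa}\,e^{-D}$$

*and the following properties.*

*On $\mathsf B$, we have $C\ge f_{\mathcal T}((1+\eta)\theta)-2\theta$.*

*On $\mathsf A$, the walk is interrupted and $C=C_0+C'$. Conditionally on the history at the interruption, $C_0$ is a constant and $C'$ is the cost of a policy on a tree $\mathcal T'$. Moreover, $C_0\ge\theta D$ and*

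$$C_0+f_{\mathcal T'}(\lambda)\ge f_{\mathcal T}(\lambda)+\theta(D-1)\qquad\text{for all }\lambda\ge(1+\eta)\theta. \tag{A.5}$$

*Proof.* Set $\Lambda_0=0$. When the policy chooses its $t$-th arc, of cost $Y_t$, apply the construction of Section A.1 with $\ell=D-\Lambda_{t-1}$. This gives numbers $a_t,v_t,h_t$ that are known before $Y_t$ is observed. Put

$$\Lambda_t=\Lambda_{t-1}+\frac{\min(Y_t,a_t)-v_t}\theta .$$

Then $\Lambda_t\le D$, with equality exactly when $Y_t\ge a_t$. We stop at the first step $\tau$ at which one of the following holds, giving priority to the earlier cases:

1. $Y_\tau\ge a_\tau$;
2. $h_1+\dots+h_\tau>\eta/(4\kappa)$;
3. the walk is at a leaf.

Let $\mathsf A$ be the event of stopping in case 1, and $\mathsf N$ that of stopping in case 2. Let $\mathsf B$ be the event of stopping in case 3 with $\Lambda_\tau\ge-1$.

*Probability.* By (A.1), $e^{\Lambda_{\min(t,\tau)}}$ is a martingale. Since $\tau$ is bounded, $dQ=e^{\Lambda_\tau}dP$ defines a probability measure. For each $t$,

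$$Q(\mathsf A\cap\{\tau=t\})=E_P\big[e^{\Lambda_{t-1}}h_t\,;\,\tau\ge t\big]=E_Q\big[h_t\,;\,\tau\ge t\big].$$

Summing over $t$ gives

$$Q(\mathsf A)=E_Q\sum_{t\le\tau}h_t\ge\frac\eta{4\kappa}\,Q(\mathsf N).$$

We also have $Q(\Lambda_\tau<-1)\le1/e$, so $Q(\mathsf A)+Q(\mathsf B)+Q(\mathsf N)\ge1-1/e$. It follows that

$$Q(\mathsf A\cup\mathsf B)\ge\frac{1-1/e}{1+4\kappa/\eta}\ge\frac{(1-1/e)\,\eta}{5\kappa}>\frac\eta{8\kappa}.$$

Since $\Lambda_\tau\le D$, we have $P\ge e^{-D}Q$. This proves the probability bound.

*The event $\mathsf B$.* No cost has been truncated, so $C=\sum_{t\le\tau}v_t+\theta\Lambda_\tau\ge\sum_{t\le\tau}v_t-\theta$. Since $\sum_{t\le\tau}h_t\le\eta/(4\kappa)$, Lemma 1(ii) applied along the path gives $f_{\mathcal T}((1+\eta)\theta)\le\sum_{t\le\tau}v_t+\theta$. The two inequalities prove the claim.

*The event $\mathsf A$.* The history at the interruption consists of $Y_1,\dots,Y_{\tau-1}$ and the fact that $Y_\tau\ge a_\tau$. Put

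$$C_0=\sum_{t<\tau}Y_t+a_\tau=\sum_{t\le\tau}v_t+\theta D\ \ge\ \theta D .$$

Let $\mathcal T'$ consist of the current arc, with its cost replaced by the remainder $Y_\tau'$, followed by the subtree below that arc. Its costs are $\kappa$-regular by Lemma 1(i). Conditionally on the history, $C'=C-C_0$ is the cost of a policy on $\mathcal T'$.

Every root-to-leaf path of $\mathcal T'$ extends to one of $\mathcal T$. Apply Lemma 1(i) to the current arc. Apply Lemma 1(ii) to the earlier arcs, for which $\sum_{t<\tau}h_t\le\eta/(4\kappa)$. For $\lambda\ge(1+\eta)\theta$, this gives

$$f_{\mathcal T}(\lambda)\le\sum_{t\le\tau}v_t+\theta+f_{\mathcal T'}(\lambda),$$

which is (A.5). □

### A.3. Proof of part (a)

Put

$$\eta=\frac1m,\qquad D=\frac Lm-\ln(8\kappa m),\qquad L'=m(D-1)=L-m\ln(8e\kappa m).$$

Note that $8e<22$. If $Z=0$ or $L'<0$, the right-hand side of (a) is not positive. We may therefore assume $Z>0$ and $D\ge1$. Define the prices

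$$\theta_j=\frac ZL\,(1+\eta)^{j-m-1},\qquad j=1,\dots,m+1 .$$

They satisfy $\theta_j\le\theta_{m+1}=Z/L$ and $\sum_{j<k}\theta_j=m(\theta_k-\theta_1)$.

Fix a policy and apply Lemma 2 with price $\theta_1$. Whenever phase $j<m$ ends in $\mathsf A$, apply the lemma again, conditionally on the history, to the new tree with price $\theta_{j+1}$. Each phase ends in $\mathsf A\cup\mathsf B$ with conditional probability greater than $e^{-D}/(8\kappa m)=e^{-L/m}$. Hence, with probability greater than $e^{-L}=\epsilon$, one of the following two cases occurs.

- All $m$ phases end in $\mathsf A$. Then
$$C\ge D\sum_{j\le m}\theta_j\ge L'(\theta_{m+1}-\theta_1)\ge Z-\frac ZL(L-L')-L\theta_1 .$$

- For some $k\le m$, phases $1,\dots,k-1$ end in $\mathsf A$ and phase $k$ ends in $\mathsf B$. We use (A.5) with $\lambda=\theta_{k+1}$ for each of the first $k-1$ phases, and then (A.4). This gives
$$\begin{aligned}C&\ge f_{\mathcal T}(\theta_{k+1})-2\theta_k+L'(\theta_k-\theta_1)\\&\ge Z-\theta_k\Big(\frac Lm+2+L-L'\Big)-L\theta_1 .\end{aligned}$$

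Since $(1+1/m)^{m+1}\ge e$, we have $L\theta_1=Z(1+1/m)^{-m}\le Z(1/e+1/m)$. In both cases, therefore,

$$C\ge\Big(1-\frac1e-\frac2m-\frac{2+m\ln(22\kappa m)}L\Big)Z .$$

Finally, $P(C\ge y)>\epsilon$ implies $\mathrm{VaR}_\epsilon(C)\ge y$. This proves (a). □

### A.4. Proof of part (b)

Let $\kappa=1$ and $Z>0$. For a node $u$ of the tree, let $\Psi_u(y)$ be the smallest probability, over policies starting at $u$, of paying at least $y$. At a leaf, $\Psi_u$ is the indicator function of $(-\infty,0]$. At any other node,

$$\Psi_u(y)=\min_{(u,u')}E\,\Psi_{u'}\big(y-Y_{(u,u')}\big).$$

We show by induction that $\Psi_u$ is non-increasing and log-concave. Both properties are preserved by minima. For the expectation, the claim is the closure of increasing failure rates under convolution (Barlow et al., 1963), and we recall a short argument.

A $1$-regular variable $Y$ is distributed as $g(E_1)$, where $E_1$ is exponential with mean $1$ and

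$$g(b)=\sup\{y:P(Y\ge y)\ge e^{-b}\}$$

is concave on $b\ge0$. The function $(y,b)\mapsto\Psi_{u'}(y-g(b))\,e^{-b}$ is then log-concave on $\mathbb R\times\mathbb R_+$. Its integral over $b$ is non-increasing in $y$. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973).

Let $\Psi$ be the function at the root. Apply Lemma 2 with $\eta=1$, $D=L+1$ and $\theta=Z/(3(L+1))$. On $\mathsf A$, we have $C\ge\theta D=Z/3$. On $\mathsf B$, (A.4) gives $C\ge Z-2\theta(L+1)=Z/3$. Hence

$$\Psi(Z/3)\ge\tfrac18e^{-L-1}>e^{-L-10/3}.$$

Let $\mu=L/(L+10/3)$. Since $\Psi(0)=1$, log-concavity gives $\Psi(\mu Z/3)\ge\Psi(Z/3)^\mu>\epsilon$. Every policy therefore has Value-at-Risk at least $\mu Z/3=Z/(3+10/L)$. □
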